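\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\Leap}{\mathrm{Leap}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Train}{\mathsf{Train}}
\newcommand{\tk}{\mathsf t_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{SGD learning beyond low latent dimension:\\
leap complexity with growing support and unbounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Boix-Adser\`a and Misiakiewicz showed that a modified online SGD on a
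two-layer network finds the support of a sum of nested Hermite monomials of leap
$k\ge2$ in $\tilde O(d^{k-1})$ steps, provided that the number $P$ of relevant
coordinates is constant. We remove this proviso and keep the exponent. For Gaussian
inputs we learn every polynomial of leap $k$ and degree $D$ in $P$ of the
coordinates, with an overhead polynomial in $(8+8P/D)^D$ and in the inverse of the
smallest coefficient. For Boolean inputs we learn nested monomials, and a much
larger class, with an overhead polynomial in the inverse of the smallest coefficient
alone. Here $P$ and $D$ may be as large as $d$, and $m+2$ neurons suffice for $m$
monomials. Earlier polynomial-time guarantees for these Boolean classes used deep
networks and did not reach the exponent $k-1$. Lower bounds show that the
exponential dependence on $D$ in the Gaussian result cannot be avoided. Our network
has a sinusoidal activation and is trained one neuron at a time, with a rounding or
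thresholding step between runs of SGD.
\end{abstract}

\section{Introduction}

A neural network can use the easy parts of a target to reach the hard parts. Two
kinds of theorems make this precise.
\begin{description}
\item[Sharp rates for short hierarchies:] The leap complexity of \cite{AAM23}
predicts that online SGD needs about $d^{\max(k-1,1)}$ steps on a target of leap
$k$. The main theorem of that paper attains this rate with two layers, for nested
monomials in $P=O(1)$ Gaussian coordinates. Its proof loses a constant factor at
each level of the hierarchy, both in the signal and in the fraction of useful
neurons. Growing $P$ is left open there (Section 1.2 and Appendix B.4).
\item[Polynomial rates for long hierarchies:] Boolean staircases of unbounded degree
can be learned in polynomial time by networks that spend one layer on each level
\cite{ABB21,RWL26}. These bounds do not give the exponent predicted by the leap.
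\end{description}
This leaves the following question.
\begin{center}
\emph{Can a two-layer network keep the rate $d^{k-1}$ when the hierarchy is long,\\
and what does the length cost?}
\end{center}

\paragraph{IID inputs and growing latent dimension.}
Let $d\ge3$ and $x\sim\mu^{\otimes d}$, where $\mu$ is $\mathsf N(0,1)$ or uniform on
$\{\pm1\}$. We write $\ip{\cdot}{\cdot}$ for the inner product of
$L^2(\mu^{\otimes d})$ and $w\cdot x$ for the Euclidean one. On the hypercube we use
the orthonormal basis $\chi_S=\prod_{j\in S}x_j$, $S\subseteq[d]$. In Gaussian space
we use $\chi_S=\prod_j\mathrm{He}_{S_j}(x_j)/\sqrt{S_j!}$, $S\in\mathbb N^d$. In both
cases $|S|$ is the degree of $\chi_S$. The following holds throughout.

\begin{assumption}\label{ass}
The target $f=\sum_{S\in\cS}c_S\chi_S$ is not constant, $\|f\|_{L^2}\le1$, and
$|c_S|\ge\gamma$ for all $S\in\cS$. The label is $y=f(x)+\xi$, where $\xi$ is
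independent of $x$, centered and $1$-sub-Gaussian.
\end{assumption}

We write $m=|\cS|$, so that $m\le\gamma^{-2}$. We write $D$ for the degree of $f$,
$\supp f$ for the unknown set of coordinates on which it depends, and $P=|\supp f|$.
All of $m,D,P,1/\gamma$ may grow with $d$. The risk of $\hat f$ is
$\|f-\hat f\|_{L^2}^2$. As in \cite{AAM23}, $\Leap(f)$ is the least $k$ for which
$\cS$ can be listed so that each monomial has degree at most $k$ in the variables
absent from all earlier ones.

\paragraph{The example of long staircases.}
Up to normalization and a permutation of the coordinates, consider
\[
f_1=x_1\cdots x_k+x_1\cdots x_{2k}+\dots+x_1\cdots x_P,\qquad
f_2=x_1+\dots+x_P+x_1\cdots x_{P/2}.
\]
Their leaps are $k$ and $1$. For large $P$ this ranking is misleading. The linear
part of $f_2$ does not reveal which half of the support forms the last monomial, and
a correlational learner faces $2^{\Omega(P)}$ candidates. In $f_1$, each monomial is
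a small modification of the previous one. We will show that on the hypercube $f_1$
is learned in $\tilde O(P^4d^{\max(k-1,1)})$ steps for all $P\le d$. With Gaussian
inputs and noisy labels, such staircases need $2^{\Omega(P)}$ samples for any
algorithm.

\subsection{The local leap complexity}

On the hypercube we distinguish $f_1$ from $f_2$ by limiting the number of earlier
monomials on which a new one may rely.

\begin{definition}[Local leap]\label{def}
For $q\ge1$, $\Leap_q(f)$ is the least $k$ for which $\cS$ can be listed so that
every $S$ satisfies $|S\triangle V|\le k$ for some $V$ that is the symmetric
difference of at most $q$ earlier sets. The choice $V=\emptyset$ is allowed.
\end{definition}

We have $\Leap\le\Leap_q\le\Leap_1$, and $\Leap_q(f)\le k$ implies $P\le km$. Call $f$
\emph{nested} if $\cS$ is a chain $S_1\subset\dots\subset S_m$. With $S_0=\emptyset$,
all these leaps then equal $\max_l|S_l\setminus S_{l-1}|$. The function
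$x_1x_2+x_3x_4+x_5x_6+x_1\cdots x_6$ has $\Leap_1=4$ and $\Leap_2=2$.

The use of symmetric differences is due to Ren, Wang and Lee \cite{RWL26}, who also
point out its relation to the leap. Their \emph{local degree} counts earlier
monomials and single coordinates together. We count them apart because only $k$
will enter the exponent of $d$. Local degree at most $k$ implies $\Leap_k\le k$, and
the staircase property of \cite{ABB21} implies $\Leap_1=1$.

\subsection{Summary of our contributions}

\paragraph{Overview.} Define
\[
\mathsf t_1(d)=d,\qquad \mathsf t_2(d)=d\log^2d,\qquad \tk(d)=d^{k-1}\ \ (k\ge3),
\qquad \Lambda=(8+8P/D)^D.
\]
The letters $C,c$ denote positive constants that depend only on $k$ and $q$. In
particular they do not depend on $P$, $D$ or $m$. We show that a two-layer network
learns in $\tk(d)$ steps times an explicit overhead.

\paragraph{Formal results.}
\begin{description}
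\item[Gaussian inputs (Theorem \ref{thm:gauss}).] Every polynomial of leap at most $k$
is learned with overhead $(\Lambda/\gamma)^C$. This covers the targets of
\cite[Theorem 2]{AAM23}, with a guarantee on the risk as well as on the support.
Nestedness is not needed. For bounded degree, $\Lambda$ is polynomial in $P$. For
nested monomials, $\Lambda\le16^D$.
\item[Boolean inputs (Theorem \ref{thm:cube}).] Every function with $\Leap_q\le k$ is
learned with overhead $\gamma^{-C}$ and $m+2$ neurons, whatever its degree. For
nested monomials the overhead is $m^2\gamma^{-4}$, up to logarithms.
\item[Lower bounds (Section \ref{sec:lower}).] A power of $\Lambda$ is necessary for
correlational queries. For Gaussian nested monomials, $2^{\Omega(D)}$ samples are
necessary for every algorithm.
\end{description}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
 & Targets & $P$ & Network & Sample bound\\ \hline
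\cite{AAM23} & Gaussian, nested, leap $k$ & $O(1)$ & two layers & $d^{k-1}\mathrm{polylog}(d)$\\
\cite{ABB21} & Boolean staircases & any & deep & $\mathrm{poly}(d,1/\gamma)$\\
\cite{RWL26} & Boolean, local degree $k$ & any & deep & $\tilde O(\gamma^{-C}(d+m)^{2k})$\\ \hline
Theorem \ref{thm:gauss} & Gaussian, $\Leap\le k$ & any & two layers & $(\Lambda/\gamma)^Cd^{k-1}$\\
Theorem \ref{thm:cube} & Boolean, $\Leap_q\le k$ & any & two layers & $O(\gamma^{-C}d^{k-1})$\\ \hline
\end{tabular}
\caption{Guarantees for $k\ge3$, at constant accuracy and confidence.}
\end{table}

\paragraph{Scope.} As in \cite{AAM23}, training is staged and the relevant directions
are coordinate axes. Our modifications of SGD differ from theirs. We train one
neuron at a time, start it near earlier neurons, and round or threshold its weights
when its run ends. No projection is applied during a run. We use one fixed
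activation, whereas the alignment theorem of \cite{AAM23} allows a generic smooth
one. We do not prove their conjecture on unmodified SGD.

\subsection{Related works}

For bounded latent dimension, hierarchical learning is studied in
\cite{AAM22,AAM23,BBP23,JMS24}. The leap-one analysis of \cite{AAM22} also permits
$P$ to grow sufficiently slowly. Single parities are treated in \cite{BEG22,KCGK24}.
Smoothing, data reuse and label transformations can lower the number of samples
below $d^{k-1}$ for Gaussian models of bounded latent dimension
\cite{DNGL23,LOSW24,DLB25,ZWFL25}. We do not improve those exponents. The SGD
analyses with a growing number of directions in \cite{OSSW24,RL24,BEVW25} concern
sums of single-index functions, where no direction has to be reached through another.

The closest results for long hierarchies are \cite{ABB21} and \cite{RWL26}. The first
uses a deep sparse network with quadratic activations. We borrow its scheme of
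perturbing, training and pruning one neuron at a time. The second gives each layer
all products of at most $k$ of its inputs as features, and its theorem asks for at
least order $(d+m)^{2k}\gamma^{-4k-4}$ samples per layer. On the same class, Theorem
\ref{thm:cube}(c) uses $\tilde O(m^{k+2}\gamma^{-4}\tk(d))$ samples and one hidden
layer. The lower bound of \cite{RWL26} against constant depth assumes weight
matrices whose norm is a small power of $d$. Our weights reach norm of order
$\sqrt d$, so there is no conflict.

Several other ingredients are known. Sinusoidal neurons for parities appear in
\cite{BEG22}, growth by splitting neurons in \cite{LWW19}, and the growth of
monomials by algorithms that use no gradients in \cite{KST09,APVZ14}. The separation
of drift and martingale follows \cite{BGJ21,AAM23}. Our use of Euler's identity
resembles the margin argument of \cite{LL20}. The Gaussian second layer uses random
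Fourier features \cite{RR07} and the monomial basis for the Gaussian kernel
\cite{SHS06}.

\section{Lower bounds on learning long hierarchies}\label{sec:lower}

A correlational statistical query (CSQ) is a function $\phi$ with
$\|\phi\|_{L^2}\le1$. Its answer is $\ip f\phi$ up to an adversarial error $\tau_0$.

\begin{proposition}[CSQ methods]\label{prop:csq}
Let $1\le k\le D\le P\le d$ and $\gamma=(P-k+1)^{-1/2}$. Under either input law, a
deterministic CSQ algorithm that attains risk below $\gamma^2/2$ on all targets with
parameters $D,P,\gamma$ and leap $k$ makes at least $(\mathcal N-1)\tau_0^2/\gamma^2$
queries, where $\mathcal N=\binom{P-k}{D-k}\binom{d-P+k}{k}$. If $2k\le D\le P/2$ and
$P\le d/2$, then $\mathcal N\ge\Lambda^{1/10}(d/2k)^k$.
\end{proposition}

So a bound on the leap alone cannot give CSQ learners a polynomial overhead, which
is the reason for Definition \ref{def}. This proposition is a benchmark for the
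running time, and is not a lower bound for single-sample SGD. See \cite{BS26} for
bounds aimed at SGD itself. The next result applies to all algorithms.

\begin{proposition}[Gaussian nested monomials]\label{prop:info}
Let $x$ and $\xi$ be standard Gaussian, and let
\[
f_\pm=D^{-1/2}(x_1+x_1x_2+\dots+x_1\cdots x_{D-1}\pm x_1\cdots x_D).
\]
An algorithm that attains risk below $1/D$ with probability at least $2/3$ on both
targets uses at least $\frac13(\pi/2)^{D/2}$ samples.
\end{proposition}

Both proofs are standard arguments, given in Appendix \ref{app:lower}.

\section{Learning long hierarchies with SGD on two-layer networks}

\subsection{Algorithm}

Our networks have the form $g=\sum_ia_i\sigma_{w_i}$, where
\[
\sigma_w(x)=\sigma(w\cdot x),\qquad \sigma(t)=\cos t+\sin t .
\]
This activation satisfies Assumption 1 of \cite{AAM23}. We identify $\R^I$ with the
vectors of $\R^d$ supported on $I$. Each step uses one fresh sample. Hyperparameters
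may depend on $d,k,q,m,P,D,\gamma$ and on the accuracy and confidence, but not
otherwise on $f$. There are two routines.

\paragraph{$\Train(g,v,I)$.} Draw $a\sim\mathrm{Unif}\{\pm1\}$ and $u^0\in\R^I$ with
independent $\mathsf N(0,\rho^2)$ entries. Run $T$ steps of online SGD in $u$ on the
square loss of the network $g+a\sigma_{v+u}$, and return $u^T$:
\begin{equation}\label{eq:sgd}
u^{t+1}=u^t+\eta a\,\big(y^t-g(x^t)-a\sigma_{v+u^t}(x^t)\big)\,
\sigma'\big((v+u^t)\cdot x^t\big)\,x^t_I .
\end{equation}

\paragraph{$\Fit(w,n)$.} Return the average of $y\sigma_w(x)$ over $n$ samples. This is
online SGD with step size $1/t$ on $\frac12a^2-ay\sigma_w(x)$. Up to a constant, the
mean of this loss is the mean square loss of the neuron $a\sigma_w$.

\paragraph{Algorithm 1 (Gaussian inputs).} Put $\theta=D/(8(P+D))$, so that
$\Lambda=\theta^{-D}$. Start from $A=\emptyset$.
\begin{enumerate}
\item Repeat $N$ times. Draw $v\in\R^A$ with independent $\mathsf N(0,\theta^2)$
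entries. Let $g=\Fit(v,8T)\,\sigma_v$ and $u=\Train(g,v,[d]\setminus A)$. Add to $A$
every $j$ with $|u_j|>\tau\|u\|$.
\item Draw $w_1,\dots,w_M\in\R^A$ with independent $\mathsf N(0,\theta^2)$ entries. Train
their output weights from zero by $T_2$ steps of online SGD on the square loss, with
step size $\eta_2$. Return the average of the iterates $0,\dots,T_2-1$.
\end{enumerate}

On the hypercube put $w_S=\frac\pi2\mathbf 1_S$, so that $\sigma_{w_S}=\pm\chi_S$. A
\emph{rounding} of $w\in\R^d$ is a random set that contains each $j$ independently
with probability $\sin^2w_j$.

\paragraph{Algorithm 2 (Boolean inputs).} The network is
$g=\sum_{S\in\cK}a_S\sigma_{w_S}$. Start from $\cK=\{\emptyset\}$ and
$a_\emptyset=\Fit(0,n_2)$. Repeat the following round $N$ times, then return $g$.
\begin{enumerate}
\item Let $v$ be the sum of the weight vectors of $q$ neurons of $g$, drawn uniformly
with replacement. Let $I$ contain each coordinate independently with probability
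$p$. The default is $p=1$, that is, $I=[d]$.
\item Let $w=v+\Train(g,v,I)$.
\item Draw one rounding of $v$ and $R$ roundings of $w$. For each of these sets $S$ in
turn, if $S\notin\cK$ and $|\Fit(w_S,n_1)|\ge\gamma/2$, add $S$ to $\cK$ with
$a_S=\Fit(w_S,n_2)$.
\end{enumerate}

\subsection{Escaping a single saddle}

Call a function on $\R^J$ a \emph{correlation} if it has the form
$z\mapsto\ip h{\sigma_{w+z}}$ for some $w\in\R^d$ and some $h$ with $\|h\|_{L^2}\le1$.
The next theorem holds for both input laws. It allows many monomials, of arbitrary
signs and overlaps, to pull on the new neuron at once.

\begin{theorem}[One saddle]\label{thm:escape}
For every $k\ge1$ there is $B_0\ge\max(k,5)$ such that the following holds. Let
$B\ge B_0$, $\lambda\in(0,1]$ and $n\ge\max(|I|,3)$. Put $\zeta=B^{-k-3}$,
$\psi=\sqrt{\tk(n)/n}$ and
\[
\rho=\frac{\zeta}{B\sqrt n},\qquad \eta=\frac{\lambda^3\zeta^{3k+5}}{n\psi},\qquad
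T=\big\lceil\lambda^{-4}\zeta^{-4k-6}\,\tk(n)\big\rceil,\qquad \beta=\lambda\zeta^{k+1}.
\]
Suppose that $f-g=r+r'$ with $\|r\|_{L^2}\le1$ and $\|r'\|^2_{L^2}\le1/T$. Suppose
that there are $J\subseteq I$ with $|J|\le B$ and correlations $H,G$ such that
\[
\ip r{\sigma_{v+u}}=H(u_J)\,G(u_{I\setminus J})\qquad\text{for all }u\in\R^I,
\]
and that:
\begin{enumerate}
\item[(i)] the Taylor series of $H$ at $0$ starts at a degree $\ell\in\{1,\dots,k\}$,
and one of its coefficients of degree $\ell$ has modulus at least $1/B$;
\item[(ii)] $\P(|G(u^0_{I\setminus J})|\ge2\lambda)\ge1/4$;
\item[(iii)] $\E[(y-g(x))^2x_j^2]\le B$ for all $j\in I$.
\end{enumerate}
Then $u^T=\Train(g,v,I)$ satisfies $|\ip r{\sigma_{v+u^T}}|\ge\beta$ with probability
at least $9^{-k}/64$.
\end{theorem}

The proof, in Appendix \ref{app:escape}, does not follow individual coordinates. It
compares $H$ with the $\ell$-th power of the distance travelled in $\R^J$. Euler's
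identity shows that their ratio hardly decreases, and this keeps the gradient large
until the neuron has left the saddle. The level $\beta$ does not depend on $d$ or on
the size of $v$. On the hypercube this is why a saddle next to a monomial of high
degree is no harder than a saddle at the origin.

\subsection{Learning multiple monomials}

\begin{theorem}[Gaussian inputs]\label{thm:gauss}
Let $\mu=\mathsf N(0,1)$, $\Leap(f)\le k$ and $\eps,\delta\in(0,1)$. Suppose that
$d\ge(\Lambda/\gamma)^C\log(2/\delta)$. There are hyperparameters for Algorithm 1 such
that:
\begin{enumerate}
\item[(a)] The first phase takes at most $(\Lambda/\gamma)^C\,\tk(d)\log(2/\delta)$
steps, and ends with $A=\supp f$ with probability at least $1-\delta$.
\item[(b)] Conditionally on this event, the second phase attains expected risk at most
$\eps$, with $M\le C\Lambda^{12}\eps^{-2}$ neurons and $T_2\le C\Lambda^{12}\eps^{-3}$
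steps.
\end{enumerate}
\end{theorem}

The condition on $d$ can always be met by appending independent Gaussian
coordinates to the input. At constant confidence this only changes $C$ in (a). For
nested Hermite monomials $P\le D$, so $\Lambda\le16^D$. They are therefore learned in
$d^{\max(k-1,1)+o(1)}$ steps when $D=o(\log d)$ and $\gamma\ge d^{-o(1)}$. They are
learned in polynomial time when $D=O(\log d)$ and $\gamma\ge d^{-O(1)}$. By
Proposition \ref{prop:info}, no algorithm reaches inverse-polynomial risk from
polynomially many samples on a larger range of $D$. The hypercube has no such barrier.

\begin{theorem}[Boolean inputs, any degree]\label{thm:cube}
Let $\mu=\mathrm{Unif}\{\pm1\}$, $\Leap_q(f)\le k$ and $\eps,\delta\in(0,1)$. There are
hyperparameters for Algorithm 2 such that, with probability at least $1-\delta$, the
network never has more than $m+2$ neurons, it ends with $\cK=\cS\cup\{\emptyset\}$
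and risk at most $\eps$, and the total number of steps is at most
\[
C\Big(\Gamma\,\tk(d)+\frac{m^2}{\eps}\Big)\log^2\frac4{\gamma\delta}.
\]
One may take:
\begin{enumerate}
\item[(a)] $\Gamma=\gamma^{-C}$, with $p=1$;
\item[(b)] $\Gamma=m^2\gamma^{-4}$, with $p=q=1$, if $f$ is nested;
\item[(c)] $\Gamma=m^{q+2}\gamma^{-4}$, with $p=1/(2P)$.
\end{enumerate}
\end{theorem}

In (a) and (b), all $d$ weights of the new neuron are trained. In (c) the random mask
does part of the search, and in exchange the exponents in $\Gamma$ are independent of
$k$ for all targets. A step costs $O(md)$ operations. Up to the overhead and
logarithms, the running time is thus $d^{\max(k,2)}$, the scaling conjectured in
\cite{AAM23} for bounded $P$. The proof also shows that between rounds the risk is
within $\eps$ of $\sum_{S\in\cS\setminus\cK}c_S^2$, so it descends through a sequence
of plateaus. The two theorems are proved in Appendices \ref{app:gauss} and
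\ref{app:cube}.

\section{Discussion}

\paragraph{Summary of contributions.} The rate $d^{k-1}$ survives when the latent
dimension grows. The cost of a long hierarchy depends on the input law. For nested
monomials it is exponential in the degree with Gaussian inputs, and polynomial with
Boolean inputs. Neither upper bound needs more than one hidden layer.

\paragraph{Future work.} We have not optimized the exponents in the overheads. We do
not know whether the Boolean result holds when all neurons are trained together
without rounding, or with a non-periodic activation. It would also be interesting to
extend Theorem \ref{thm:gauss} to latent subspaces of growing dimension that are not
aligned with the axes.

\appendix

\section{Proof of Theorem \ref{thm:escape}: escaping a single saddle}\label{app:escape}

\subsection{Preliminaries}

\paragraph{Expansion of a neuron.} On the hypercube let $\phi_0=\cos$ and
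$\phi_1=\sin$, and identify sets with their indicator vectors. In Gaussian space let
$\phi_j(t)=t^je^{-t^2/2}/\sqrt{j!}$. In one variable, the basis element of degree $j$
satisfies $\E[\chi_j(x)e^{\mathrm itx}]=\mathrm i^j\phi_j(t)$. Since
$\sigma(t)=\mathrm{Re}[(1-\mathrm i)e^{\mathrm it}]$, independence gives
\begin{equation}\label{eq:expand}
\ip{\chi_S}{\sigma_w}=\iota_{|S|}\prod_{j\le d}\phi_{S_j}(w_j),\qquad
\iota_l=\mathrm{Re}[(1-\mathrm i)\mathrm i^l]\in\{\pm1\}.
\end{equation}
Also $\sigma(s)\sigma(t)=\cos(s-t)+\sin(s+t)$, and $x$ is symmetric. Hence
\begin{equation}\label{eq:kernel}
\ip{\sigma_w}{\sigma_{w'}}=\prod_{j\le d}\phi_0(w_j-w'_j),\qquad \|\sigma_w\|_{L^2}=1 .
\end{equation}

\paragraph{Smoothness.} The function $\sigma$ and all its derivatives are bounded by
$\sqrt2$. For a unit vector $e$ we have $\E(e\cdot x)^{2j}\le(2j-1)!!$. By H\"older's
inequality there is thus $K=K(k)\ge2$ that bounds every correlation, and the operator
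norms of its derivatives of order at most $k+1$, at every point.

\paragraph{Anticoncentration.} Let $X$ be a standard Gaussian vector and $Q$ a
polynomial of degree $\ell$. Hypercontractivity \cite{OD14} states that
$\E Q(X)^4\le9^\ell(\E Q(X)^2)^2$. Suppose that $Q$ has coefficient $b$ on a monomial
$X^S$ with $|S|=\ell$. Its coefficient on $\chi_S$ is then $b\sqrt{S!}$, where
$S!=\prod_jS_j!$, so $\E Q^2\ge b^2S!$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\P\big(|Q(X)|\ge\tfrac12|b|\sqrt{S!}\big)\ge\tfrac12\,9^{-\ell}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:escape}}

In this proof $C$ depends only on $k$, and $B_0$ is taken large compared with every
such constant. Set
\[
\alpha=B\zeta=B^{-k-2},\qquad s_0=B\rho=\zeta/\sqrt n,\qquad \nu=\zeta s_0 .
\]
Let $H_\ell$ be the part of degree $\ell$ of the Taylor series of $H$. By (i), Taylor's
theorem and Euler's identity $z\cdot\nabla H_\ell=\ell H_\ell$, whenever
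$\|z\|\le3s\le1$ we have
\begin{equation}\label{eq:taylor}
\begin{gathered}
\|\nabla H(z)\|\le Cs^{\ell-1},\qquad \|\nabla^2H(z)\|\le Cs^{\ell-2},\\
|H(z)-H_\ell(z)|+|z\cdot\nabla H(z)-\ell H(z)|\le Cs^{\ell+1}.
\end{gathered}
\end{equation}

\paragraph{Step 0: Initialization.}
By \eqref{eq:pz}, with probability at least $9^{-k}/2$ we have
$|H_\ell(u^0_J)|\ge\rho^\ell/(2B)\ge2\alpha s_0^\ell$. By Markov's inequality,
$\P(\|u_J^0\|>s_0)\le|J|/B^2\le9^{-k}/4$. Since $Cs_0\le\alpha$, with probability at
least $9^{-k}/4$ we have both $\|u^0_J\|\le s_0$ and $|H(u^0_J)|\ge\alpha s_0^\ell$.

Put $F(u)=a\ip r{\sigma_{v+u}}$. The variables $u^0_J$, $u^0_{I\setminus J}$ and $a$ are
independent. So with probability at least $9^{-k}/32$, the event in (ii) holds as
well and $F(u^0)>0$. Condition on such an initialization. Changing the signs of $H$
and $G$ if necessary, we have
\[
F=HG,\qquad \|u_J^0\|\le s_0,\qquad H(u^0_J)\ge\alpha s_0^\ell,\qquad G_0\ge2\lambda,
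\]
where $G_t=G(u^t_{I\setminus J})$.

\paragraph{Step 1: Bounding the noise.}
Since $\|\sigma_w\|_{L^2}$ is constant, the term $-a\sigma_{v+u^t}$ in \eqref{eq:sgd}
contributes nothing to the mean update. Therefore
\[
u^{t+1}=u^t+\eta\big(\nabla F(u^t)+\mathsf b^t+\mathsf m^t\big).
\]
Here $\mathsf b^t$ is the gradient of $a\ip{r'}{\sigma_{v+u}}$ at $u^t$, so
$\|\mathsf b^t\|\le K/\sqrt T$, and the $\mathsf m^t$ are martingale differences. By
(iii), each coordinate of $(u^{t+1}-u^t)/\eta$, and hence of $\mathsf m^t$, has
conditional second moment at most $4B+8$.

Put $\omega=\eta\sqrt{Tn}$. Our parameters give $\omega\le\sqrt2\,\zeta\beta$. Regard $G$
as a function of $u$. By the inequalities of Doob and Markov, with probability at
least $1/2$ the following hold for both $\Phi=F$ and $\Phi=G$:
\begin{gather*}
\max_{t\le T}\Big\|\eta\sum_{i<t}\mathsf m^i_J\Big\|\le\frac{CB\omega}{\sqrt n},\qquad
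\max_{t\le T}\Big|\eta\sum_{i<t}\nabla\Phi(u^i)\cdot\mathsf m^i\Big|\le C\sqrt B\,\omega,\\
\sum_{t<T}\|u^{t+1}-u^t\|^2\le CB\omega^2 .
\end{gather*}
We work on this event, and the rest of the proof is deterministic. Note that
$\eta\sum_{t<T}\|\mathsf b^t\|\le K\omega/\sqrt n$ and $CB\omega\le\beta\le\zeta^2$. So
$Y^t=\eta\sum_{i<t}(\mathsf b^i+\mathsf m^i)_J$ satisfies $\|Y^t\|\le\nu$ for all
$t\le T$. A second-order expansion of each step also gives
\begin{equation}\label{eq:mono}
\Phi(u^{t'})\ge\Phi(u^t)+\eta\sum_{t\le i<t'}\nabla\Phi(u^i)\cdot\nabla F(u^i)-\beta
\qquad(t\le t'\le T,\ \Phi\in\{F,G\}).
\end{equation}

\paragraph{Step 2: The signal keeps pace with the distance travelled.}
Let $z^t=u^t_J-Y^t$. Then
\[
\Delta_t:=z^{t+1}-z^t=\eta\,G_t\nabla H(u^t_J),\qquad \|\Delta_t\|\le K^2\eta\le\nu .
\]
Let $s_t=s_0+\sum_{i<t}\|\Delta_i\|$, so that $\|z^t\|\le s_t$ and $\nu\le\zeta s_t$. Let
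$t_1$ be the first $t\le T$ with $s_t\ge\zeta$, or $T$ if there is none. Then
$s_t\le2\zeta$ for $t\le t_1$. We prove by induction that
\begin{equation}\label{eq:inv}
H(z^t)\ge\tfrac12\alpha s_t^\ell\qquad(t\le t_1).
\end{equation}
This holds at $t=0$. Assume that it holds up to some $t\le t_1$. For $i\le t$,
\eqref{eq:taylor} gives $H(u^i_J)\ge(\alpha/2-C\zeta)s_i^\ell\ge\alpha s_i^\ell/4$.
Hence $\nabla G\cdot\nabla F=H\|\nabla G\|^2$ is nonnegative at these $u^i$. By
\eqref{eq:mono},
\begin{equation}\label{eq:HG}
H(u^t_J)\ge\tfrac14\alpha s_t^\ell,\qquad G_t\ge2\lambda-\beta\ge\lambda .
\end{equation}

Now suppose that $t<t_1$, and put $\kappa_t=(s_t+\nu/s_t)/\alpha\le2/B$. By
\eqref{eq:taylor} and $\|z^t\|\le s_t$,
\[
\|\nabla H(z^t)\|\ge\ell H(z^t)/s_t-Cs_t^\ell .
\]
On the segment $[z^t,z^{t+1}]$, the gradient of $H$ differs from $\nabla H(u_J^t)$ by at
most $Cs_t^{\ell-2}\nu$. By \eqref{eq:inv}, these two errors add up to at most
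$C\alpha s_t^{\ell-1}\kappa_t\le C\kappa_tH(z^t)/s_t$. Since $\Delta_t$ is a positive
multiple of $\nabla H(u^t_J)$, we obtain, with $h_t=\|\Delta_t\|/s_t$,
\begin{equation}\label{eq:grow}
\|\nabla H(u^t_J)\|\ge(1-C\kappa_t)\frac{\ell H(z^t)}{s_t},\qquad
H(z^{t+1})\ge H(z^t)\big(1+(1-C\kappa_t)\ell h_t\big).
\end{equation}
We have $s_{t+1}=s_t(1+h_t)$ and $h_t\le\nu/s_t\le\kappa_t$. Taking logarithms,
\[
\log\frac{H(z^{t+1})}{s_{t+1}^\ell}\ge\log\frac{H(z^t)}{s_t^\ell}-Ch_t\kappa_t .
\]
The same inequality holds at all earlier times. Since $s_{i+1}\le2s_i$,
\[
\sum_{i\le t}h_i\kappa_i
\le\frac1\alpha\sum_{i\le t}\Big[s_{i+1}-s_i+2\nu\Big(\frac1{s_i}-\frac1{s_{i+1}}\Big)\Big]
\le\frac{2\zeta+2\nu/s_0}{\alpha}=\frac4B .
\]
Thus $H(z^{t+1})/s_{t+1}^\ell\ge\alpha e^{-4C/B}\ge\alpha/2$. This proves
\eqref{eq:inv}, and with it \eqref{eq:HG}, for all $t\le t_1$.

\paragraph{Step 3: The escape time.}
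For $t<t_1$, \eqref{eq:inv}--\eqref{eq:grow} give
$\|\Delta_t\|\ge\eta\lambda\alpha s_t^{\ell-1}/4\ge\eta\lambda\alpha s_t^{k-1}/4$. Hence
\[
\int_{s_t}^{s_{t+1}}s^{1-k}\,ds\ge\|\Delta_t\|(2s_t)^{1-k}
\ge2^{-k-1}\eta\lambda\alpha\ge2\eta\lambda\zeta .
\]
In each of the cases $k=1$, $k=2$ and $k\ge3$, direct integration gives
$\int_{s_0}^1s^{1-k}\,ds\le\zeta^{-k}\psi\le\eta\lambda\zeta T$. So $t_1\le T/2$, and
therefore $s_{t_1}\ge\zeta$. By \eqref{eq:HG},
$F(u^{t_1})\ge\lambda\alpha\zeta^k/4\ge2\beta$. Finally, \eqref{eq:mono} with $\Phi=F$
gives $F(u^T)\ge\beta$. \qed

\medskip
In the applications we use the following fact. By Markov's inequality,
$\|u^0\|\le1$ with probability at least $3/4$. On this event, for every
$I'\subseteq I$,
\begin{equation}\label{eq:init}
\prod_{j\in I'}\phi_0(u^0_j)\ge1-\tfrac12\|u^0\|^2\ge\tfrac12 .
\end{equation}

\section{Proof of Theorem \ref{thm:gauss}: Gaussian inputs}\label{app:gauss}

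We use $\theta\le1/8$, $\theta P\le D/8$, $\Lambda\ge8^D$ and $\Lambda\ge P$.

\subsection{Recovering the support}

Run $\Train$ with the parameters of Theorem \ref{thm:escape} for $n=d$, $\lambda=1/4$
and $B=C_1\Lambda^2/\gamma$, where $C_1=C_1(k)$ is large. Put $\tau=\beta/(3K\sqrt P)$.
Then $T\le(\Lambda/\gamma)^C\tk(d)$ and $1/\tau\le(\Lambda/\gamma)^C$. Let
$O=[d]\setminus\supp f$. Consider a round that starts with $A\subseteq\supp f$, and put
$J=\supp f\setminus A$, so that $I=J\cup O$. In Steps 1 and 2 we assume
$J\ne\emptyset$.

\paragraph{Step 1: The landscape near $v$.}
Let $a_*=\ip f{\sigma_v}$ and $r=f-a_*\sigma_v$. Then $|a_*|\le1$ and
$\|r\|_{L^2}\le1$. By \eqref{eq:expand} and \eqref{eq:kernel},
$\ip r{\sigma_{v+u}}=H(u_J)G(u_O)$, where $G(z)=\ip1{\sigma_z}=e^{-\|z\|^2/2}$ and
\[
H(z)=\ip r{\sigma_{v+z}}=e^{-\|z\|^2/2}\sum_{U\in\mathbb N^J\setminus\{0\}}b_Uz^U,\qquad
b_U=e^{-\|v\|^2/2}\sum_{S\in\cS:\,S_J=U}\frac{\iota_{|S|}c_S}{\sqrt{S!}}\,v^{S_A}.
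\]
The term $U=0$ is absent because $b_0=a_*$.

Let $\ell$ be the least positive value of $|S_J|$ over $S\in\cS$. Then $b_U=0$ for
$0<|U|<\ell$. In a list that witnesses $\Leap(f)\le k$, take the first $S$ with
$S_J\ne0$. No earlier monomial involves $J$, so $|S_J|\le k$. Thus $\ell\le k$.

Fix $U$ with $|U|=\ell$ that occurs as some $S_J$. The sum in $b_U$ is a polynomial of
degree at most $D$ in the standard Gaussian vector $v/\theta$, and distinct $S$ give
distinct monomials. Apply \eqref{eq:pz} to a monomial of top degree. With probability
at least $9^{-D}/2$, the sum has modulus at least $\gamma\theta^D/(2\sqrt{k!})$. Also,
by Markov's inequality applied to $e^{\|v/\theta\|^2/4}$,
\[
\P(\|v\|^2>D)\le2^{P/2}e^{-D/(4\theta^2)}\le2^{P/2}e^{-16(P+D)}\le9^{-D}/4 .
\]
So with probability at least $9^{-D}/4$ we have $|b_U|\ge c\gamma/\Lambda^2\ge1/B$, and
hypothesis (i) holds.

\paragraph{Step 2: A new coordinate is found.}
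Given $v$, the variable $y\sigma_v(x)$ has mean $a_*$ and variance at most $4$. So with
probability at least $1/2$, the output of $\Fit(v,8T)$ is within $T^{-1/2}$ of $a_*$. In
that case $r'=f-g-r$ satisfies $\|r'\|_{L^2}^2\le1/T$, and $|g|\le2\sqrt2$.
Cauchy--Schwarz and hypercontractivity then give $\E[(y-g)^2x_j^2]\le C3^D\le B$, which
is (iii). Hypothesis (ii) follows from \eqref{eq:init}, and $|J|\le P\le B$.

By Theorem \ref{thm:escape}, with probability at least $c\,9^{-D}\ge c\Lambda^{-2}$ the
round produces $u$ with
\[
\beta\le|H(u_J)|\,e^{-\|u_O\|^2/2}\le K\|u_J\|\,e^{-\|u_O\|^2/2}.
\]
Then $u_J\neq0$ and $\|u_O\|\le e^{\|u_O\|^2/2}\le K\|u_J\|/\beta$, so
$\|u\|\le2K\|u_J\|/\beta$. Some $j\in J$ therefore has
$|u_j|\ge\beta\|u\|/(2K\sqrt P)>\tau\|u\|$, and it is added to $A$.

\paragraph{Step 3: No irrelevant coordinate is added.}
Neither $y$ nor $g(x)$ depends on $x_O$, and $v_O=0$. Apply one orthogonal map of
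$\R^O$ to $u^0_O$ and to every $x^t_O$. This preserves the law of the initialization and
the data, and by \eqref{eq:sgd} it applies the same map to $u^T_O$. Hence $u_O^T$ has
a rotation-invariant law.

A coordinate of a uniform unit vector in $\R^O$ exceeds $\tau$ in modulus with
probability at most $2e^{-|O|\tau^2/2}$. We have $\|u\|\ge\|u_O\|$, and $|O|\ge d/2$ by
the assumption on $d$. So the round adds an element of $O$ with probability at most
$2de^{-d\tau^2/4}$.

\paragraph{Step 4: Conclusion of (a).}
Take $N=\lceil C\Lambda^3\log(2/\delta)\rceil$. The assumption on $d$ gives
$2Nde^{-d\tau^2/4}\le\delta/2$, which bounds the probability that $A$ ever meets $O$.
Call a round good if it starts with $A\not\subseteq\supp f$, or starts with
$A=\supp f$, or adds an element of $\supp f$. Given the past, each round is good with
probability at least $c\Lambda^{-2}$. By a Chernoff bound, at least $P$ rounds are good
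except with probability $\delta/2$. Outside these two events, $A=\supp f$ at the end.
The number of steps is $9NT$. \qed

\subsection{Fitting the second layer}

We now work in $\R^A=\R^P$.

\begin{lemma}\label{lem:approx}
Let $w\sim\mathsf N(0,\theta^2I_P)$ and $\eps'\in(0,1)$. There is a function $\varphi$
with $\E\varphi(w)^2\le\Lambda^{12}/\eps'$ and
$\|f-\E_w[\varphi(w)\sigma_w]\|_{L^2}^2\le\eps'$.
\end{lemma}

\begin{proof}
For $z\in\mathbb C^P$ write $z\cdot z=\sum_jz_j^2$. Mehler's formula states that for
$0<t<1$,
\[
\sum_St^{|S|}|\chi_S(z)|^2
=(1-t^2)^{-P/2}\exp\Big(\frac{t\|z\|^2-t^2\,\mathrm{Re}(z\cdot z)}{1-t^2}\Big).
\]
For $t\le1/2$ the exponent is at most $2t\|z\|^2$. Take $t=\theta^3/2$. Cauchy--Schwarz
gives
\begin{equation}\label{eq:growth}
|f(z)|\le t^{-D/2}(1-t^2)^{-P/4}e^{t\|z\|^2}\le\Lambda^2e^{\theta^3\|z\|^2/2}.
\end{equation}
For an integer $L\ge1$ define
\[
Q(z)=f(z/\theta)\sum_{i<L}\frac{(z\cdot z/2)^i}{i!}=:\sum_SQ_Sz^S,\qquad
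\varphi(w)=\sum_S\iota_{|S|}\sqrt{S!}\,Q_S\,\chi_S(w/\theta).
\]
By \eqref{eq:expand}, with the roles of the weight and the input exchanged,
\[
\E_w[\varphi(w)\sigma_w(x)]=Q(\theta x)e^{-\theta^2\|x\|^2/2}=f(x)\,\P(\Pi<L),
\]
where $\Pi$ is Poisson with mean $\theta^2\|x\|^2/2$. We have
$\P(\Pi\ge L)\le\theta^L\,\E\theta^{-\Pi}\le\theta^Le^{\theta\|x\|^2/2}$. By
\eqref{eq:growth}, the squared error is at most
\[
\Lambda^4\theta^{2L}\,\E e^{2\theta\|x\|^2}=\Lambda^4\theta^{2L}(1-4\theta)^{-P/2}
\le\Lambda^5\theta^{2L}.
\]
Next let $Z$ be a standard complex Gaussian vector. The monomials $Z^S$ are orthogonal
with $\E|Z^S|^2=S!$, so $\E\varphi^2=\sum_SS!\,Q_S^2=\E|Q(Z)|^2$. The truncated series
in $Q(Z)$ has modulus at most $\theta^{-L}e^{\theta\|Z\|^2/2}$. By \eqref{eq:growth},
\[
\E\varphi^2\le\Lambda^4\theta^{-2L}\,\E e^{2\theta\|Z\|^2}
=\Lambda^4\theta^{-2L}(1-2\theta)^{-P}\le\Lambda^5\theta^{-2L}.
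\]
Take the least $L$ with $\Lambda^5\theta^{2L}\le\eps'$. Then
$\theta^{-2L}\le\theta^{-2}\Lambda^5/\eps'\le\Lambda^7/\eps'$.
\end{proof}

To prove (b), set $\eps'=\eps/7$, $M=\lceil\Lambda^{12}/\eps'^2\rceil$,
$\eta_2=\eps'/(4M)$ and $T_2=\lceil1/\eta_2\rceil$. Let $a^*_i=\varphi(w_i)/M$. By Lemma
\ref{lem:approx}, $\E\|a^*\|^2=\E\varphi^2/M\le\eps'$. The expected risk of $a^*$ is at
most $\eps'+\E\varphi^2/M\le2\eps'$.

Let $e_t$ and $e_t^*$ be the prediction minus the label on sample $t$, for the iterate
$a^t$ and for $a^*$ respectively. The feature vector has squared norm at most $2M$, so
\[
\|a^{t+1}-a^*\|^2-\|a^t-a^*\|^2\le-2\eta_2e_t(e_t-e_t^*)+2M\eta_2^2e_t^2
\le-\eta_2(1-\eps'/2)e_t^2+\eta_2(e_t^*)^2 .
\]
Sum over $t<T_2$ and take expectations. Let $\bar{\mathcal R}$ be the mean of the
expected risks of the iterates. Then
$(1-\eps'/2)(\bar{\mathcal R}+\E\xi^2)\le3\eps'+\E\xi^2$. Since $\E\xi^2\le1$, this gives
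$\bar{\mathcal R}\le7\eps'=\eps$. By convexity, the averaged iterate satisfies the same
bound. \qed

\section{Proof of Theorem \ref{thm:cube}: Boolean inputs}\label{app:cube}

Run $\Train$ with the parameters of Theorem \ref{thm:escape} for the following values:
\[
\begin{array}{llll}
\text{(a)}& B=B_0k\gamma^{-2},&\lambda=1/4,&n=d;\\
\text{(b)}& B=B_0,&\lambda=\gamma/4,&n=d;\\
\text{(c)}& B=B_0,&\lambda=\gamma/4,&n=(k+3)d/P.
\end{array}
\]
Take $R=\lceil\beta^{-2}\rceil$, $N=\lceil Cm^{q+1}p^{-k}\log(2/\delta)\rceil$ and
\[
n_1=\lceil C\gamma^{-2}\log(2NR/\delta)\rceil,\qquad
n_2=\lceil Cm(T+1/\eps)\log(2m/\delta)\rceil .
\]

\paragraph{Step 1: The output weights.}
We have $y\sigma_{w_S}=\pm(f\chi_S+\xi\chi_S)$, with $|f|\le\sqrt m$ and $\E f^2\le1$.
Bernstein's inequality and the sub-Gaussian tail bound give, for $0<t\le m^{-1/2}$,
\[
\P\big(|\Fit(w_S,n')-\ip f{\sigma_{w_S}}|\ge t\big)\le4e^{-cn't^2}.
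\]
Say that an \emph{error} occurs if one of the at most $N(R+1)$ tests is off by
$\gamma/2$ or more, or if one of the first $m+1$ calls with $n_2$ samples is off by more
than $((m+1)(T+1/\eps))^{-1/2}$. The probability of an error is at most $\delta/2$.

Until an error occurs, a tested set is accepted exactly when it belongs to $\cS$. So
$\cK\subseteq\cS\cup\{\emptyset\}$. Writing $\cU=\cS\setminus\cK$, we then have
\begin{equation}\label{eq:res}
f-g=r+r',\qquad r=\sum_{S\in\cU}c_S\chi_S,\qquad \ip r{r'}=0,\qquad
\|r'\|_{L^2}^2\le\frac1{T+1/\eps}.
\end{equation}
In particular $\E(y-g)^2\le5\le B$, which is hypothesis (iii).

\paragraph{Step 2: Rounding turns correlation into a monomial.}
By \eqref{eq:expand}, a rounding of $w$ equals $S$ with probability
$\ip{\chi_S}{\sigma_w}^2$. By Cauchy--Schwarz, it lies in $\cU$ with probability
\[
\sum_{S\in\cU}\ip{\chi_S}{\sigma_w}^2\ge\ip r{\sigma_w}^2 .
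\]
So if $|\ip r{\sigma_w}|\ge\beta$, one of the $R$ roundings lies in $\cU$ with
probability at least $1/2$.

\paragraph{Step 3: SGD produces correlation.}
Consider a round that starts before any error, with $\cU\ne\emptyset$. The rounding $V$
of $v$ is deterministic: it is the symmetric difference of the $q$ chosen sets. In
particular $V\subseteq\supp f$. In the list of Definition \ref{def}, all predecessors of
the first element of $\cU$ belong to $\cK$, and so does $\emptyset$. Hence, with
probability at least $(m+1)^{-q}$,
\[
\ell:=\min_{S\in\cU}|S\triangle V|\le k .
\]
If $\ell=0$, then $V\in\cU$ is itself tested. Assume that $\ell\ge1$. A shift by $\pi/2$
exchanges sine and cosine up to sign. So \eqref{eq:expand} gives, with signs that do
not depend on $u$,
\begin{equation}\label{eq:shift}
\ip r{\sigma_{v+u}}=\sum_{S\in\cU}\pm c_S\prod_{j\in S\triangle V}\sin u_j
\prod_{j\notin S\triangle V}\cos u_j .
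\end{equation}
We check the remaining hypotheses of Theorem \ref{thm:escape} in each case.

\emph{Case (a).} Take $J=\supp f$, so that $|J|\le km\le B$. Take
$H(z)=\ip r{\sigma_{v+z}}$ and $G(z)=\ip1{\sigma_z}=\prod_{j\notin J}\cos z_j$. By
\eqref{eq:shift}, the Taylor series of $H$ starts with the sum of the terms
$\pm c_S\prod_{j\in S\triangle V}z_j$ over $S\in\cU$ with $|S\triangle V|=\ell$. These
monomials are distinct and $|c_S|\ge\gamma\ge1/B$, so (i) holds. Hypothesis (ii)
follows from \eqref{eq:init}.

\emph{Case (b).} Let $S_l$ be the smallest member of $\cU$. We use the choice
$V=S_{l-1}\in\cK$, which has probability at least $1/(m+1)$. Take
$J=S_l\setminus S_{l-1}$, so that $1\le|J|\le k$. Every $S\in\cU$ has
$S\triangle V=J\cup(S\setminus S_l)$. Thus \eqref{eq:shift} factors into the correlations
\[
H(z)=\prod_{j\in J}\sin z_j=\pm\ip{\chi_J}{\sigma_z},\qquad
G(z)=\Big\langle\sum_{S\in\cU}\pm c_S\chi_{S\setminus S_l},\,\sigma_z\Big\rangle,
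\]
on $\R^J$ and $\R^{[d]\setminus J}$ respectively. Hypothesis (i) is clear.

When $\|u^0\|\le1$, the term $S=S_l$ of $G$ has modulus at least $\gamma/2$, by
\eqref{eq:init}. If $l=m$, there is no other term. If $l<m$, pick
$j\in S_{l+1}\setminus S_l$. Changing the sign of $u_j^0$ fixes the term $S=S_l$ and
negates all the others. So $|G|\ge\gamma/2$ for at least one of the two signs. The
event in (ii) therefore has probability at least $3/8$.

\emph{Case (c).} Fix $S\in\cU$ with $|S\triangle V|=\ell$, and take $J=S\triangle V$. The
event $I\cap\supp f=J$ has probability at least $p^k(1-p)^P\ge p^k/2$. Independently,
$|I\setminus\supp f|\le d/P$ with probability at least $1/2$. On both events $|I|\le n$.

For $u\in\R^I$, a term $S'$ of \eqref{eq:shift} vanishes unless
$S'\triangle V\subseteq J$. By the minimality of $\ell$, this inclusion forces $S'=S$.
So we may take $H(z)=\prod_{j\in J}\sin z_j$ and
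$G(z)=\pm c_S\prod_{j\in I\setminus J}\cos z_j$. Then (i) is clear, and (ii) follows from
\eqref{eq:init}.

\paragraph{Step 4: Concluding the proof.}
Call a round good if it starts after an error, or starts with $\cU=\emptyset$, or tests
a member of $\cU$. By Steps 2 and 3 and Theorem \ref{thm:escape}, each round is good with
probability at least $c\,m^{-q}p^k$, given the past. By a Chernoff bound, at least $m$
rounds are good except with probability $\delta/2$. If in addition no error occurs, then
$\cU=\emptyset$ at the end, and the risk is at most $\eps$ by \eqref{eq:res}. At any time
the network has at most $m+1$ accepted neurons, and one more in training or under test.

The number of steps is at most $NT+N(R+1)n_1+(m+1)n_2$. In all three cases
$R\gamma^{-2}\le CT$. Since $m,P\le k\gamma^{-2}$, we also have
$\log(2NR/\delta)\le C\log(4/(\gamma\delta))$. The total is therefore at most
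\[
C\big(m^{q+1}p^{-k}T+m^2/\eps\big)\log^2\frac4{\gamma\delta}.
\]
In (a), $T\le C\gamma^{-C}\tk(d)$. In (b), $T\le C\gamma^{-4}\tk(d)$. In (c),
$T\le C\gamma^{-4}\tk(n)$, and $p^{-k}\tk(n)\le CP\,\tk(d)\le Cm\,\tk(d)$. These give the
three values of $\Gamma$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:csq}]
Let $f_0=\gamma(x_1+\dots+x_{P-k})$. Consider $f_S=f_0+\gamma\prod_{j\in S}x_j$, where
$S$ has $D-k$ elements in $[P-k]$ and $k$ elements outside it. There are $\mathcal N$
such targets. Each has norm $1$, degree $D$, support size $P$ and leap $k$.

Answer every query $\phi$ by $\ip{f_0}\phi$. By Bessel's inequality, each answer is
invalid for at most $\gamma^2/\tau_0^2$ of the targets. After fewer than
$(\mathcal N-1)\tau_0^2/\gamma^2$ queries, at least two targets are consistent with all
answers. They are at distance $\sqrt2\gamma$, so the output has risk at least
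$\gamma^2/2$ on one of them.

For the last claim, $\binom{P-k}{D-k}\ge(P/D)^{D-k}\ge(P/D)^{D/2}\ge\Lambda^{1/10}$,
because $8+8t\le t^5$ for $t\ge2$. Also $\binom{d-P+k}k\ge(d/2k)^k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
The total variation distance between $\mathsf N(b,1)$ and $\mathsf N(b',1)$ is at most
$|b-b'|/\sqrt{2\pi}$. So the laws of one sample under $f_+$ and $f_-$ are at distance at
most
\[
\frac{2}{\sqrt{2\pi D}}\,\E|x_1\cdots x_D|\le(2/\pi)^{D/2}.
\]
The laws of $n$ samples are then at distance at most $n(2/\pi)^{D/2}$. Since
$\|f_+-f_-\|_{L^2}=2/\sqrt D$, no output has risk below $1/D$ on both targets. Success
with probability $2/3$ under both laws thus forces $n(2/\pi)^{D/2}\ge1/3$.
\end{proof}

\end{document}
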